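\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vc}[2]{#1^{(#2)}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newcommand{\rb}{\rho_{\rm box}}
\newcommand{\rf}{\rho_{\rm free}}

\title{The Exact Linear Rate of Stochastic Coordinate Descent\\ Under the Weak Strong Convexity Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine exact worst-case linear rates for the stochastic coordinate descent method (SCDM) under weak strong convexity with normalized constant $\mu$. Ma, Tappenden and Tak\'a\v{c} proved that the error after $T$ epochs is $\mathcal{O}(e^{-\rho T})$, uniformly in the dimension, where $1/\rho=1+1/\mu$. This is half the exponent available under strong convexity. We show that with box constraints their exponent cannot be improved, for any $\mu\in(0,1]$ and any integer $\mu$. For unconstrained problems with a unique solution and $\mu<1$ it can be improved: we prove matching upper and lower bounds with the exponent given by $\rho+1/\rho=1+1/\mu$. We also give an SVM on which the expected duality gap of SDCA equals their geometric rate at every iteration, up to an additive error no larger than the regularization parameter.
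\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:P}
\min_{x\in X} f(x),
\end{equation}
where $f$ is convex and differentiable and $X=X_1\times\dots\times X_n$ is a product of closed intervals. The stochastic coordinate descent method (SCDM) solves \eqref{eq:P} by taking a projected gradient step in one random coordinate at a time. Scale the variables so that the coordinate-wise Lipschitz constants equal one. If $f$ is $\mu$-strongly convex, then SCDM converges with the factor
\begin{equation}\label{eq:LX}
1-\frac{2\mu}{n(1+\mu)}
\end{equation}
per iteration \cite{LX}. Many problems, including the dual of the support vector machine (SVM), only grow quadratically away from their solution set. In their work on randomized feasible descent methods, Ma, Tappenden and Tak\'a\v{c} \cite{MTT} showed that this weaker property, with the same constant $\mu$, gives the factor
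\begin{equation}\label{eq:MTT}
1-\frac{\mu}{n(1+\mu)}.
\end{equation}
They point out that \eqref{eq:MTT} improves the constant in an earlier result \cite{LW15}. We ask whether the constant can be improved again:
\begin{center}\it
``Is \eqref{eq:MTT} the true rate of SCDM under weak strong convexity?''
\end{center}
The answer depends on the constraints. With box constraints it is yes. Without constraints, and with a unique solution, it is no, and the true rate lies strictly between \eqref{eq:LX} and \eqref{eq:MTT}.

\subsection{Assumptions and Notations}

We write $\vc{x}{i}$ for the $i$-th coordinate of $x$, $e_i$ for the $i$-th unit vector, $\one$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. The solution set $X^*$ of \eqref{eq:P} is nonempty, $f^*$ is the optimal value, and $\bar x$ is the projection of $x$ onto $X^*$. An \emph{epoch} consists of $n$ iterations.

\begin{assumption}[Weak strong convexity]\label{asm:wsc}
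There is $\mu>0$ such that
\[
f(x)-f^*\ge \tfrac{\mu}{2}\|x-\bar x\|^2\qquad\text{for all }x\in X.
\]
\end{assumption}

\begin{assumption}[Coordinate-wise smoothness]\label{asm:lc}
Whenever $x$ and $x+te_i$ belong to $X$,
\[
|\nabla_if(x+te_i)-\nabla_if(x)|\le |t|.
\]
\end{assumption}

General Lipschitz constants $L_i$ reduce to this case through the variables $\sqrt{L_i}\,\vc{x}{i}$. In the notation of \cite{MTT}, our setting is $W=\diag(L_1,\dots,L_n)$, $\omega_k=1$ and $\mu=2\kappa_f$. The main range is $\mu\le1$. Indeed, the two assumptions force $\mu\le 1$ if the solution is unique and one of its coordinates lies inside its interval.

We define $\rb\in(0,1)$ for $\mu>0$, and $\rf\in(0,1)$ for $0<\mu<1$, by
\begin{equation}\label{eq:rates}
\frac1{\rb}=1+\frac1\mu,\qquad\qquad \rf+\frac1{\rf}=1+\frac1\mu .
\end{equation}

\subsection{Related work}

Linear convergence without strong convexity was established for feasible descent methods by Luo and Tseng \cite{LT}, and global rates followed in \cite{WL,NNG}. Nesterov \cite{Nes} gave a complexity analysis of SCDM, which Lu and Xiao \cite{LX} developed into \eqref{eq:LX}. Under Assumption~\ref{asm:wsc}, the best factor that we know of is \eqref{eq:MTT}. The same expression appears in the more recent analysis \cite{CN}.

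The lower bounds that we know of for the linear rate of SCDM use unconstrained strongly convex quadratics \cite{ASS,KLY}. Semidefinite programming bounds for coordinate methods are studied in \cite{AKZ,KGHN}. Recently, Gladin and Ibodova \cite{GI} computed the exact contraction of \emph{cyclic} coordinate descent on a two-point SVM. Like theirs, our SVM has a Hessian of rank one and owes its growth to the boundary.

Our constructions use several known ideas. A rank-one term that slows down coordinate descent is central to \cite{SY,LW19}. Defining a convex function as a maximum of prescribed minorants is standard in interpolation \cite{THG}. Curves are realized as convex gradient trajectories in \cite{DL}, and spirals give lower bounds for momentum methods in \cite{Her}. We pass from a Markov chain to a differential equation by the usual fluid limit method with a corrector \cite{DN,LN}.

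\subsection{Contributions}

\begin{itemize}
\item {\bf Optimality with box constraints.} For every $\mu\in(0,1]$ and every integer $\mu$, the worst-case exponent per epoch is exactly $\rb$. The factor of two between \eqref{eq:LX} and \eqref{eq:MTT} therefore cannot be removed.

\item {\bf A faster and exact rate without constraints.} For $X=\R^n$, a unique solution and $\mu<1$, we improve \eqref{eq:MTT} in every dimension $n\ge2$. The new exponent tends to $\rf$, and we prove a matching lower bound.

\item {\bf An SVM that attains the rate.} We give an SVM with one feature on which the expected duality gap of stochastic dual coordinate ascent (SDCA) follows \eqref{eq:MTT}.
\end{itemize}

\subsection{Paper Outline}

Section~\ref{sec:SCDM} recalls the method and defines its exact exponent. Section~\ref{sec:box} treats box constraints. Section~\ref{sec:free} treats unconstrained problems and compares the rates. The SVM example is in Section~\ref{sec:SVM}, and Section~\ref{sec:sum} is a summary. All proofs are in the appendix.

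\section{Stochastic Coordinate Descent and Its Exact Exponent}\label{sec:SCDM}

We study Algorithm~\ref{alg}, which is Option II of the method in \cite{MTT}.

\begin{algorithm}[h!]
\caption{Stochastic Coordinate Descent Method (SCDM)}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $f$, $X$, $x_0\in X$
\FOR{$k=0,1,2,\dots$}
\STATE draw $i$ uniformly from $\{1,\dots,n\}$, independently of the past
\STATE $x_{k+1}={\bf Proj}_X\big(x_k-\nabla_if(x_k)e_i\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 12]{MTT}}]\label{thm:MTT}
Let Assumptions~\ref{asm:wsc} and~\ref{asm:lc} hold, and put $V(x)=f(x)-f^*+\frac12\|x-\bar x\|^2$. Then
\[
\Exp[V(x_k)]\le\left(1-\frac{\rb}{n}\right)^kV(x_0).
\]
\end{theorem}

Since $V(x_0)\le(1+1/\mu)(f(x_0)-f^*)$, this bounds the relative error with a prefactor that does not depend on $n$. The next definition says when a bound of this kind is optimal.

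\begin{definition}[Exact exponent]\label{def:exact}
Given a class of problems, let $\Gamma_n(k)$ be the supremum of $\Exp[f(x_k)-f^*]/(f(x_0)-f^*)$ over its members of dimension $n$ and all $x_0\in X\setminus X^*$. The class has \emph{exact exponent} $\rho$ if there is a constant $C$ such that, for every $T>0$,
\begin{equation}\label{eq:exact}
e^{-\rho T}\le\liminf_{n\to\infty}\Gamma_n(\lfloor nT\rfloor)\le\limsup_{n\to\infty}\Gamma_n(\lfloor nT\rfloor)\le Ce^{-\rho T}.
\end{equation}
\end{definition}

The left inequality rules out every bound $\Gamma_n(k)\le C'(1-\rho'/n)^k$ in which $\rho'>\rho$ and $C'$ are independent of $n$ and $k$.

\section{Convergence Analysis with Box Constraints}\label{sec:box}

\begin{theorem}[Exact exponent with box constraints]\label{thm:box}
Let $\mu\in(0,1]$, or let $\mu$ be a positive integer. The class of problems satisfying Assumptions~\ref{asm:wsc} and~\ref{asm:lc} has exact exponent $\rb$. The lower bound holds already for problems on a cube with a unique solution, and for quadratic $f$ when $\mu$ is an integer.
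\end{theorem}

For Theorem~\ref{thm:MTT} to be tight, three things must nearly hold along the trajectory. The function must have curvature one along each step, it must be affine between $x_k$ and the solution, and it must meet Assumption~\ref{asm:wsc} with equality.

To obtain the first two, we split the coordinates into two halves and add to a linear function a penalty on the difference between the sums of the halves. The penalty supplies all the curvature, but its value stays bounded while $f$ is of order $n$. For $\mu<1$ it makes the two halves move in turn. We then start the coordinates at geometrically distributed heights. The heights that are still positive keep this distribution, so the ratio $f(x_k)/\|x_k\|^2$ stays constant, and we can tune it to $\mu/2$.

\section{Convergence Analysis without Constraints}\label{sec:free}

The proof of Theorem~\ref{thm:MTT} applies convexity between $x_k$ and a solution $x^*$. When $X=\R^n$ there is a better comparison point, namely $x^*+\xi_k$, where $\xi_k$ is a discounted sum of the past sampling noise. The noise enters one coordinate at a time, so Assumption~\ref{asm:lc} controls $\Exp[f(x^*+\xi_k)]$, even though the full gradient may have Lipschitz constant $n$. This gives a faster rate for the same algorithm.

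\begin{theorem}[Improved linear convergence]\label{thm:upper}
Let $X=\R^n$ and $X^*=\{x^*\}$, and let Assumptions~\ref{asm:wsc} and~\ref{asm:lc} hold with $\mu\in(0,1)$. Let $\rho_n\in(0,1)$ solve
\begin{equation}\label{eq:rhon}
\left(1-\frac1n\right)^2\rho_n+\frac1{\rho_n}=1+\frac1\mu .
\end{equation}
Then, for all $k\ge0$,
\[
\Exp[f(x_k)-f^*]\le\left(1-\frac{\rho_n}{n}\right)^k\left(f(x_0)-f^*+\frac{\|x_0-\bar x_0\|^2}{2(1-\rf)}\right).
\]
If $\mu\le\frac23$, the same bound holds whenever $X^*$ is an affine subspace.
\end{theorem}

\begin{remark}
We have $\rb=\rho_1<\rho_2<\cdots$ and $\rho_n\to\rf$. The affine case covers $f(x)=h(Ax)$ with $h$ strongly convex and $A$ of any rank.
\end{remark}

The next theorem shows that the limit $\rf$ cannot be improved.

\begin{theorem}[Exact exponent without constraints]\label{thm:free}
Let $\mu\in(0,1)$. The class of problems with $X=\R^n$ and a unique solution that satisfy Assumptions~\ref{asm:wsc} and~\ref{asm:lc} has exact exponent $\rf$. The lower bound holds already for $f\in C^\infty(\R^n)$.
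\end{theorem}

In the worst-case example, the projection of $x_k$ onto a subspace of fixed dimension follows a spiral. The rest of $x_k$ collects the sampling noise. The objective removes this noise at the rate at which it is discounted in $\xi_k$.

\subsection{Comparison with the Results in Related Literature}

For the quadratics of \cite{ASS,KLY}, the best constant in Assumption~\ref{asm:wsc} is the modulus of strong convexity. By \eqref{eq:LX}, such examples cannot have an exponent below $2\rb$. They therefore leave open the whole interval $[\rb,2\rb]$, and Theorems~\ref{thm:box} and~\ref{thm:free} locate the answer in it.

\begin{center}
\begin{tabular}{llcccc}
\hline
Class & $1+1/\mu$ equals & $\mu=0.1$ & $\mu=0.5$ & $\mu=0.9$ & $\mu\uparrow1$\\
\hline
weakly strongly convex, box & $1/\rho$ & 0.091 & 0.333 & 0.474 & $1/2$\\
weakly strongly convex, $\R^n$ & $\rho+1/\rho$ & 0.092 & 0.382 & 0.718 & 1\\
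strongly convex \cite{LX} & $2/\rho$ & 0.182 & 0.667 & 0.947 & 1\\
\hline
\end{tabular}
\end{center}

From \eqref{eq:rates} we get $\rf=(1+\rf^2)\rb$. For small $\mu$, weak strong convexity thus costs almost a full factor of two, with or without constraints. For $\mu$ near one, the loss is due to the constraints alone. The Polyak--{\L}ojasiewicz inequality behaves differently for full gradient descent: with step size $1/L$ it gives the same worst-case rate as strong convexity \cite{CK}.

\section{Exact Convergence Rate of SDCA for a Dual SVM Problem}\label{sec:SVM}

For data $a_i\in\R^d$ and labels $y_i\in\{-1,1\}$, the SVM and its dual are
\begin{align*}
\min_{w\in\R^d}\ \mathcal{P}(w)&=\frac1n\sum_{i=1}^n\max\{0,1-y_i\ve{a_i}{w}\}+\frac\lambda2\|w\|^2,\\
\min_{x\in[0,1]^n}\ f(x)&=\frac\lambda2\|w(x)\|^2-\frac1n\ve{\one}{x},\qquad w(x)=\frac1{\lambda n}\sum_{i=1}^n\vc{x}{i}y_ia_i .
\end{align*}
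The duality gap is $G(x)=\mathcal{P}(w(x))+f(x)$. SDCA \cite{SZ} minimizes $f$ exactly in a random coordinate, which is SCDM with the constants $L_i=\|a_i\|^2/(\lambda n^2)$. Let $\kappa_f$ be half the largest $\mu$ for which Assumption~\ref{asm:wsc} holds in the scaled variables. Theorem 15 of \cite{MTT} bounds the number of iterations needed for $\Exp[G(x_k)]\le\epsilon$ by $n(1+\frac1{2\kappa_f})$ times a logarithm.

\begin{theorem}\label{thm:svm}
Let $n$ be even, let $d=1$ and $a_i=1$ for all $i$, and let half of the labels be positive. Let $\lambda n$ be a positive integer. Then $\kappa_f=\lambda n$, and SDCA started at $x_0=0$ satisfies
\[
\left|\,\Exp[G(x_k)]-\left(1-\frac{2\kappa_f}{n(2\kappa_f+1)}\right)^k\right|\le\lambda\qquad\text{for all }k\ge0 .
\]
\end{theorem}

Fix $\kappa_f$ and $\epsilon\in(0,1)$, and let $n\to\infty$. On this problem the expected gap first drops to $\epsilon$ after
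\[
(1+o(1))\,n\left(1+\frac1{2\kappa_f}\right)\log\frac1\epsilon
\]
iterations. So the coefficient in \cite{MTT} is the actual time constant of SDCA on an SVM. The argument of the logarithm in \cite{MTT} is larger than $1/\epsilon$, and we do not claim that it is sharp.

\section{Summary}\label{sec:sum}

We have shown that the rate of Ma, Tappenden and Tak\'a\v{c} for SCDM is optimal with box constraints, including its constant, and that SDCA attains it on an SVM. For unconstrained problems with a unique solution we improved the rate and showed that the improvement is optimal.

The lower bounds concern the step sizes $1/L_i$, and the dimension grows with the number of epochs. They do not determine the asymptotic rate in a fixed dimension. We also leave open the exact exponent for non-integer $\mu>1$, and for unconstrained problems with a general convex solution set.

\begin{thebibliography}{99}\small

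\bibitem{AKZ} H.~Abbaszadehpeivasti, E.~de~Klerk and M.~Zamani. Convergence rate analysis of randomized and cyclic coordinate descent for convex optimization through semidefinite programming. arXiv:2212.12384.

\bibitem{ASS} Y.~Arjevani, S.~Shalev-Shwartz and O.~Shamir. On lower and upper bounds for smooth and strongly convex optimization problems. arXiv:1503.06833, 2015.

\bibitem{CN} F.~Chorobura and I.~Necoara. Coordinate descent methods beyond smoothness and separability. arXiv:2401.04640, 2024.

\bibitem{CK} D.~Cortild and L.~Ketels. Exact worst-case rates for (proximal) gradient descent under a Polyak--{\L}ojasiewicz inequality. arXiv:2612.26582, 2026.

\bibitem{DN} R.~W.~R.~Darling and J.~R.~Norris. Differential equation approximations for Markov chains. \emph{Probability Surveys}, 5, 2008.

\bibitem{DL} E.~Durand-Cartagena and A.~Lemenant. Self-contracted curves are gradient flows of convex functions. arXiv:1802.07542, 2018.

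\bibitem{Fel} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition, Chapter XV. Wiley, 1971.

\bibitem{GI} E.~Gladin and E.~Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.

\bibitem{Her} M.~Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310, 2026.

\bibitem{KGHN} Y.~Kamri, F.~Glineur, J.~M.~Hendrickx and I.~Necoara. On the worst-case analysis of cyclic block coordinate descent type algorithms. arXiv:2507.16675, 2025.

\bibitem{KLY} D.~Kim, J.~Lee and C.~Yun. Provable benefit of random permutations over uniform sampling in stochastic coordinate descent. In \emph{ICML}, 2025.

\bibitem{LW19} C.-P.~Lee and S.~J.~Wright. Random permutations fix a worst case for cyclic coordinate descent. \emph{IMA Journal of Numerical Analysis}, 39(3), 2019.

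\bibitem{LW15} J.~Liu and S.~J.~Wright. Asynchronous stochastic coordinate descent: parallelism and convergence properties. \emph{SIAM Journal on Optimization}, 25(1), 2015.

\bibitem{LX} Z.~Lu and L.~Xiao. On the complexity analysis of randomized block-coordinate descent methods. \emph{Mathematical Programming}, 152, 2015.

\bibitem{LN} M.~J.~Luczak and J.~R.~Norris. Averaging over fast variables in the fluid limit for Markov chains: application to the supermarket model with memory. \emph{Annals of Applied Probability}, 23(3), 2013.

\bibitem{LT} Z.-Q.~Luo and P.~Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. \emph{Annals of Operations Research}, 46, 1993.

\bibitem{MTT} C.~Ma, R.~Tappenden and M.~Tak\'a\v{c}. Linear convergence of the randomized feasible descent method under the weak strong convexity assumption. arXiv:1506.02530, 2015.

\bibitem{NNG} I.~Necoara, Yu.~Nesterov and F.~Glineur. Linear convergence of first order methods for non-strongly convex optimization. \emph{Mathematical Programming}, 175, 2019.

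\bibitem{Nes} Yu.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM Journal on Optimization}, 22(2), 2012.

\bibitem{SZ} S.~Shalev-Shwartz and T.~Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{Journal of Machine Learning Research}, 14, 2013.

\bibitem{SY} R.~Sun and Y.~Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. \emph{Mathematical Programming}, 185, 2021.

\bibitem{THG} A.~B.~Taylor, J.~M.~Hendrickx and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161, 2017.

\bibitem{WL} P.-W.~Wang and C.-J.~Lin. Iteration complexity of feasible descent methods for convex optimization. \emph{Journal of Machine Learning Research}, 15, 2014.

\end{thebibliography}

\clearpage
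\appendix
\section{Proofs}

We write $o_P(1)$ for a quantity whose maximum absolute value, over the iterations under consideration, tends to zero in probability as $n\to\infty$.

\subsection{Proof of Theorem \ref{thm:MTT}}

We recall the argument for completeness. Let $g=\nabla f(x)$, and let $x^+=x-ue_i$ be the update in coordinate $i$. Assumption~\ref{asm:lc} gives $f(x^+)\le f(x)-\vc{g}{i}u+u^2/2$. The projection gives $(\vc{g}{i}-u)\vc{(x^+-\bar x)}{i}\le0$. Moreover,
\[
\tfrac12\|x^+-\bar x\|^2=\tfrac12\|x-\bar x\|^2-u\,\vc{(x^+-\bar x)}{i}-\tfrac12u^2 .
\]
Together these yield $V(x^+)\le V(x)-\vc{g}{i}\vc{(x-\bar x)}{i}$. Now average over $i$ and use $\ve{g}{x-\bar x}\ge f(x)-f^*\ge\rb V(x)$. \qed

\subsection{Proof of Theorem \ref{thm:box} if $\mu$ is an integer}\label{app:int}

The upper bound in \eqref{eq:exact} follows from Theorem~\ref{thm:MTT} for every $\mu$, so only the lower bound is needed. Here and in Section~\ref{app:geo} we take $n$ even and split the indices into halves $I^+$ and $I^-$. (For odd $n$, add the extra index to $I^+$ and start it at $0$. It never moves, and the limits are unchanged.) Put
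\[
P(x)=\sum_{i\in I^+}\vc{x}{i},\qquad Q(x)=\sum_{i\in I^-}\vc{x}{i},\qquad S=P-Q,\qquad N=P+Q .
\]

Let $X=[0,1]^n$, $x_0=\one$, $h=\lfloor\mu/2\rfloor$ and
\begin{equation}\label{eq:intf}
f=\tfrac12S^2+hP+(\mu-h)Q .
\end{equation}
This function is convex and satisfies Assumption~\ref{asm:lc}. For even $\mu$ we have $f=\frac12S^2+\frac\mu2N\ge\frac\mu2\|x\|^2$. For odd $\mu$, let $\tilde x\in\{0,1\}^n$ have independent coordinates and mean $x$. Since $S(\tilde x)$ is an integer,
\[
f(x)-\tfrac\mu2\|x\|^2=\tfrac12S(S-1)+\tfrac\mu2\sum_i\vc{x}{i}(1-\vc{x}{i})\ge\tfrac12\Exp\big[S(\tilde x)(S(\tilde x)-1)\big]\ge0 .
\]
In both cases Assumption~\ref{asm:wsc} holds with $X^*=\{0\}$ and $f^*=0$.

The partial derivatives are $S+h$ on $I^+$ and $\mu-(S+h)$ on $I^-$. We claim that $x_k\in\{0,1\}^n$ and $0\le S(x_k)+h\le\mu$ for all $k$. At such a point all partial derivatives are nonnegative integers. The chosen coordinate moves only if it equals $1$ and its derivative is at least $1$. It then moves to $0$, and its derivative drops by one. This proves the claim by induction.

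Such a move changes $f$ by $\frac12-\nabla_if(x)$ and $\frac12\|x\|^2$ by $-\frac12$. Hence every step, whether it moves or not, changes $V$ by exactly $-\vc{x}{i}\nabla_if(x)$. Therefore
\begin{equation}\label{eq:identity}
\Exp[V(x_{k+1})\mid x_k]=V(x_k)-\tfrac1n\ve{\nabla f(x_k)}{x_k}.
\end{equation}
On the iterates, $\|x\|^2=N$ and $|S|\le\mu$. So $f$, $\rb V$ and $\ve{\nabla f(x)}{x}=f+\frac12S^2$ are all equal to $\frac\mu2N+\mathcal{O}(\mu^2)$. Solving the recursion \eqref{eq:identity} gives
\[
\Exp[f(x_k)]=\left(1-\frac{\rb}n\right)^kf(x_0)+\mathcal{O}(\mu^2),
\]
uniformly in $k$ and $n$. As $f(x_0)=\mu n/2$, the lower bound follows. \qed

\subsection{Proof of Theorem \ref{thm:box} if $\mu<1$}\label{app:geo}

\paragraph{The starting point.}
Fix $T>0$ and $0<q<\frac{1-\mu}{1+\mu}$, so that $\frac{1-q}{1+q}>\mu$. Let $Z$ be an integer random variable with $\Prob(Z>j)=q^j$ for $j\ge0$. Let $Y_s$ be an independent Poisson variable with mean $s$. Then $\Prob(Z-Y_s>j)=q^je^{-(1-q)s}$ for $j\ge0$, and so
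\begin{equation}\label{eq:geo}
\Exp[(Z-Y_s)_+]=\frac{e^{-(1-q)s}}{1-q},\qquad \Exp[(Z-Y_s)_+^2]=\frac{(1+q)e^{-(1-q)s}}{(1-q)^2}.
\end{equation}
For an integer $J\ge1$ and $\ell=1,2$, put $M_\ell(s)=\Exp[(\min\{Z,J\}-Y_s)_+^\ell]$. These functions are continuous and strictly decreasing. They converge uniformly to \eqref{eq:geo} as $J\to\infty$. Take $J$ so large that
\begin{equation}\label{eq:margin}
M_1(s)>\mu M_2(s)\qquad\text{for }0\le s\le T .
\end{equation}
Let $X=[0,J]^n$. Choose $x_0$ with the same list of integer entries on $I^+$ and $I^-$, such that the empirical law of the list tends to the law of $\min\{Z,J\}$.

\paragraph{The function.}
Write $[t]$ for the projection of $t$ onto $[0,1]$. Put $\delta=J^2/\sqrt n$ and $B(x)=\frac\mu2\|x\|^2$, and define
\[
A=\max_{0\le s\le1}\Big\{sP+(1-s)Q-\frac{s^2}2\Big\},\qquad
f=\max_{0\le\theta\le1}\Big\{\theta(1-\delta)A+(1-\theta)B-\frac{\sqrt n}2\theta^2\Big\}.
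\]
Let $n$ be so large that $\mu\le1-\delta$. Both functions are convex, $f(0)=0$ and $f\ge B$. Thus Assumption~\ref{asm:wsc} holds with $X^*=\{0\}$. We have $\nabla_iA=[S]$ on $I^+$ and $\nabla_iA=[1-S]$ on $I^-$, and
\[
\nabla f=\theta(x)(1-\delta)\nabla A+(1-\theta(x))\nabla B,\qquad \theta(x)=\left[\frac{(1-\delta)A(x)-B(x)}{\sqrt n}\right].
\]
Both $(1-\delta)\nabla_iA$ and $\nabla_iB$ lie in $[0,J]$. Along coordinate $i$, the function $\nabla_if$ is therefore nondecreasing and Lipschitz, with derivative at most $\max\{1-\delta,\mu\}+J^2/\sqrt n=1$. So Assumption~\ref{asm:lc} holds.

\paragraph{The iterates for $A$.}
Let $\hat x_k$ be the iterates of SCDM applied to $A$ from $x_0$. They have integer entries, and $S(\hat x_k)\in\{0,1\}$. Indeed, when $S=1$, only a positive coordinate in $I^+$ can move. It drops by one, and $S$ becomes $0$. When $S=0$, the same holds for $I^-$, and $S$ becomes $1$.

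We generate the indices from two independent sequences of independent uniform elements of $\{1,\dots,n\}$. We read the next unused term of the first sequence when $S(\hat x_k)=1$, and of the second otherwise. The indices obtained in this way are independent and uniform. Let $k^+$ and $k^-$ be the numbers of terms used in $k$ iterations. For $i\in I^\pm$, the entry $\vc{\hat x_k}{i}$ is the positive part of $\vc{x_0}{i}$ minus the number of occurrences of $i$ among the first $k^\pm$ terms of the corresponding sequence.

For fixed $s$, the numbers of occurrences of two distinct indices among $\lfloor ns\rfloor$ terms converge in law to independent copies of $Y_s$. By Chebyshev's inequality, the empirical $\ell$-th moment of each half after $\lfloor ns\rfloor$ terms converges in probability to $M_\ell(s)$. The convergence is uniform on $[0,T]$, because the moments are monotone in $s$ and the limit is continuous. Thus, for $k\le nT$,
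\[
\frac2n\sum_{i\in I^\pm}\big(\vc{\hat x_k}{i}\big)^\ell=M_\ell(k^\pm/n)+o_P(1).
\]
Since $|S(\hat x_k)|\le1$, we get $M_1(k^+/n)-M_1(k^-/n)=o_P(1)$. The function $M_1$ is strictly decreasing and $k^++k^-=k$, so $k^\pm/n=k/(2n)+o_P(1)$. Finally, $N/2-\frac18\le A\le\max\{P,Q\}$. Therefore
\begin{equation}\label{eq:fluidbox}
\frac2nA(\hat x_k)=M_1\Big(\frac k{2n}\Big)+o_P(1),\qquad\frac2nB(\hat x_k)=\mu M_2\Big(\frac k{2n}\Big)+o_P(1).
\end{equation}

\paragraph{The iterates for $f$.}
Every coordinate update for $A$ is nonexpansive in the distance
\[
d(x,x')=\|x-x'\|_1+|S(x)-S(x')| .
\]
To see this for $i\in I^+$, note that the update subtracts $\min\{\vc{x}{i},[S]\}$ from both entries of the pair $(\vc{x}{i},S)$. This map of $[0,J]\times\R$ is continuous and piecewise affine. Its linear parts send $(\alpha,\beta)$ to $(\alpha,\beta)$, $(0,\beta-\alpha)$ or $(\alpha-\beta,0)$, and none of them increases the $\ell_1$ norm. For $i\in I^-$, use the pair $(\vc{x}{i},1-S)$.

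Let $x_k$ be the iterates for $f$ with the same indices. If $\theta(x_j)=1$, then the updates of $x_j$ for $f$ and for $A$ are at distance at most $2\delta$. So if $\theta(x_j)=1$ for all $j<k$, where $k\le nT$, then
\[
d(x_k,\hat x_k)\le2\delta k=\mathcal{O}(\sqrt n).
\]
The functions $A$ and $B$ are $J$-Lipschitz in $\ell_1$. Hence, by \eqref{eq:margin} and \eqref{eq:fluidbox}, there is an event of probability tending to one on which this bound implies $(1-\delta)A(x_k)-B(x_k)\ge\sqrt n$, that is, $\theta(x_k)=1$. By induction, $\theta(x_k)=1$ for all $k\le nT$ on that event. It follows that $\frac2nf(x_k)=M_1(\frac k{2n})+o_P(1)$. Since $f\ge0$,
\[
\liminf_{n\to\infty}\Gamma_n(\lfloor nT\rfloor)\ge M_1(T/2)/M_1(0).
\]
As $J\to\infty$, the right side tends to $e^{-(1-q)T/2}$. As $q\uparrow\frac{1-\mu}{1+\mu}$, we have $(1-q)/2\to\rb$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

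We may assume that $x^*=0$ and $f^*=0$. Put
\[
p=1/n,\qquad\rho=\rho_n,\qquad c=\rho p,\qquad\alpha=\rho(1-p),\qquad\beta=1-\rho(1-p)^2 .
\]
Let $g_k=\nabla f(x_k)$, and let $M_k=pg_k-\vc{g_k}{i}e_i$, where $i$ is the index drawn at iteration $k$. Then $x_{k+1}=x_k-pg_k+M_k$. Given the past, $M_k$ has mean zero and mean squared norm $p(1-p)\|g_k\|^2$. Put $Q_k=\Exp\|g_k\|^2$, and define random vectors $\xi_k$ and numbers $v_k$ by
\[
\xi_0=0,\quad\xi_{k+1}=(1-c)\xi_k+\alpha M_k,\qquad v_0=0,\quad v_{k+1}=(1-c)^2v_k+\alpha^2pQ_k .
\]
Then $\Exp\|\xi_k\|^2=(1-p)v_k$.

\paragraph{The value at the comparison point.}
We claim that
\begin{equation}\label{eq:key}
\Exp[f(t\xi_k)]\le\tfrac12t^2v_k\qquad\text{for all }t\in\R .
\end{equation}
Fix $y,u\in\R^n$ and put $y'=y+pu$. Assumption~\ref{asm:lc} at $y'$, followed by convexity, gives
\[
\frac1n\sum_{i=1}^nf(y'-\vc{u}{i}e_i)\le f(y')+\ve{\nabla f(y')}{y-y'}+\frac p2\|u\|^2\le f(y)+\frac p2\|u\|^2 .
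\]
With $y=t(1-c)\xi_k$ and $u=t\alpha g_k$, this shows that
\[
\Exp[f(t\xi_{k+1})]\le\Exp[f(t(1-c)\xi_k)]+\tfrac12t^2\alpha^2pQ_k ,
\]
and \eqref{eq:key} follows by induction.

\paragraph{The Lyapunov function.}
Put $F_k=\Exp[f(x_k)]$, $D_k=\Exp\|x_k\|^2$ and $Y_k=\Exp\ve{x_k}{\xi_k}$. Then
\begin{align*}
F_{k+1}&\le F_k-\tfrac p2Q_k,\\
D_{k+1}&=D_k-2p\,\Exp\ve{g_k}{x_k}+pQ_k,\\
Y_{k+1}&=(1-c)\big(Y_k-p\,\Exp\ve{g_k}{\xi_k}\big)+\alpha p(1-p)Q_k .
\end{align*}
Convexity and \eqref{eq:key} give $\Exp\ve{g_k}{x_k-\xi_k}\ge F_k-v_k/2$. Define
\[
\mathcal{L}_k=\frac{D_k}2-\frac{Y_k}{1-c}+\frac{v_k}{2\rho(1-c)}+\beta F_k .
\]
Substituting these relations, we obtain
\begin{align*}
\mathcal{L}_{k+1}-(1-c)\mathcal{L}_k\le{}&\Big(\frac c2D_k-pF_k+c\beta F_k\Big)+\Big(\frac p2-\frac c{2\rho}\Big)v_k\\
&+\frac p2\Big(1-\beta-\frac{\rho(1-p)^2}{1-c}\Big)Q_k .
\end{align*}
By Assumption~\ref{asm:wsc}, the first term is at most $c(1/\mu-1/\rho+\beta)F_k$, which is zero by \eqref{eq:rhon}. The second term is zero and the third is nonpositive. Thus $\mathcal{L}_k\le(1-c)^k(D_0/2+\beta F_0)$.

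Next, $Y_k^2\le(1-p)D_kv_k$ and $\frac{1-p}{1-c}\le1\le\frac1\rho$. So the first three terms of $\mathcal{L}_k$ have a nonnegative sum, and $\beta F_k\le\mathcal{L}_k$. Since $\beta\ge1-\rf$, the bound follows.

\paragraph{An affine solution set.}
Translate $X^*$ to a linear subspace, and let $\Pi$ be the projector onto its orthogonal complement. A finite convex function that is constant on a subspace is invariant along it, so $\Pi g_k=g_k$. Repeat the proof with $D_k=\Exp\|\Pi x_k\|^2$ and $Y_k=\Exp\ve{\Pi x_k}{\xi_k}$. Put
\[
\Delta_k=p\,\Exp\sum_i(1-\Pi_{ii})\big(\vc{g_k}{i}\big)^2\ge0 .
\]
The formula for $D_{k+1}$ loses $\Delta_k$, and the formula for $Y_{k+1}$ loses $\alpha\Delta_k$. The net change in $\mathcal{L}_{k+1}$ is $(\frac\alpha{1-c}-\frac12)\Delta_k$. This is nonpositive, because $\frac{\alpha}{1-c}\le\rho\le\rf\le\frac12$ when $\mu\le\frac23$. \qed

\subsection{Proof of Theorem \ref{thm:free}}

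The upper bound in \eqref{eq:exact} follows from Theorem~\ref{thm:upper} and Assumption~\ref{asm:wsc}. For the lower bound, fix $T>0$ and $\rho\in(\rf,1)$. By \eqref{eq:rates},
\begin{equation}\label{eq:slack}
\mu\left(1+\frac{(1-\rho)^2}\rho\right)<1 .
\end{equation}
We first build a convex function of a fixed number of variables. We then smooth it, lift it to $\R^n$, and follow the iterates.

\begin{lemma}\label{lem:spiral}
There are a dimension $d$, a smooth curve $m_t\in\R^d$ with $\|\dot m_t\|^2=\rho(1-\rho)e^{-\rho t}$, and a convex function $\Phi$ of $w=(m,r)\in\R^d\times\R$, even in $r$, with the following properties. Here $r_t=\sqrt2e^{-\rho t/2}$ and $w_t=(m_t,r_t)$, and derivatives are taken at points where $\Phi$ is differentiable.
\begin{itemize}
\item[(i)] The function $\Phi(w)-\frac\mu2\|w\|^2$ is nonnegative, and it vanishes near $0$ and outside a ball. Moreover, $\partial_r\Phi\le r$ for $r>0$.
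\item[(ii)] There are $C,\eta>0$ such that, for all $t\in[0,T]$, we have $\Phi(w_t)=e^{-\rho t}$ and
\[
\|\nabla\Phi(w)-(-\dot m_t,\rho r_t)\|\le C\|w-w_t\|\qquad\text{if }\|w-w_t\|\le\eta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The frequencies.} Let $K(v)=\rho(e^{-\rho|v|/2}-\rho)_+$. P\'olya's criterion \cite{Fel} states that a continuous even function that is convex on $[0,\infty)$ and tends to zero is the cosine transform of a finite positive measure. Hence $K(v)=\int\cos(\nu v)\,\pi(d\nu)$ for a measure $\pi$ on $[0,\infty)$ of mass $K(0)=\rho(1-\rho)$. We compute
\[
\mathcal{I}(\pi):=\int\frac{\pi(d\nu)}{\rho^2/4+\nu^2}=\frac2\rho\int_0^\infty e^{-\rho v/2}K(v)\,dv=\frac{2(1-\rho)^2}\rho .
\]
We replace $\pi$ by a finitely supported measure $\tilde\pi=\sum_j\pi_j\delta_{\nu_j}$ of the same mass, whose cosine transform $\tilde K$ and integral $\tilde{\mathcal{I}}=\mathcal{I}(\tilde\pi)$ satisfy
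\begin{equation}\label{eq:kernel}
\tilde K(v)-K(v)\ge\gamma v\ \text{ on }[0,T],\qquad\tilde{\mathcal{I}}>\frac{2(1-\rho)^2}\rho,\qquad\mu\Big(1+\frac{\tilde{\mathcal{I}}}2\Big)<1
\end{equation}
for some $\gamma>0$.

To do so, first move to $0$ all the mass above a level $N\ge1$ and a fraction $1/N$ of the rest. This raises the transform by at least $(K(0)-K(v))/N$, which is positive for $v\ne0$. It raises $\mathcal{I}$ strictly, by an amount that tends to zero as $N\to\infty$. By \eqref{eq:slack}, we can fix $N$ so that the last two inequalities in \eqref{eq:kernel} hold.

Next, round the frequencies down to a fine grid. Every measure of mass $K(0)$ on $[0,N]$ has transform at least $K(0)(1-N^2v^2/2)$, whereas $K(v)=K(0)-\rho^2v/2+\mathcal{O}(v^2)$ as $v\downarrow0$. So the first inequality holds on an interval $[0,v_0]$ that does not depend on the grid. On $[v_0,T]$ it holds for a fine enough grid, after decreasing $\gamma$, by uniform convergence. The other two inequalities also persist.

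\emph{The curve.} Identify $\R^d$ with a product of copies of $\mathbb{C}$, one for each $j$, and put
\[
h_t=\Big(\sqrt{\pi_j}\,e^{(-\rho/2+\mathrm{i}\nu_j)t}\Big)_j,\qquad m_t=\int_t^\infty h_u\,du .
\]
Then $\dot m_t=-h_t$, and
\[
\ve{h_t}{h_u}=e^{-\rho(t+u)/2}\tilde K(u-t),\qquad\|m_t\|^2=\tilde{\mathcal{I}}e^{-\rho t},\qquad\ve{h_t}{m_t}=\tfrac\rho2\tilde{\mathcal{I}}e^{-\rho t}.
\]

\emph{The function.} Let $H_t(r)=\max_{|s|\le\rho r_t}(sr-s^2/2)$. This function is convex and even, with $H_t'(r)=\min\{r,\rho r_t\}$ for $r\ge0$. Define
\[
A_t(m,r)=e^{-\rho t}+\ve{h_t}{m-m_t}+H_t(r)-H_t(r_t),\qquad
\Phi(w)=\max\Big\{\frac\mu2\|w\|^2,\ \max_{0\le t\le T}A_t(w)\Big\}.
\]
The functions $A_t$ are uniformly Lipschitz, and $A_t(0)=e^{-\rho t}\big((1-\rho)^2-\frac\rho2\tilde{\mathcal{I}}\big)<0$. Where $\Phi$ is differentiable, its gradient is that of any piece attaining the maximum. These facts give (i).

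For (ii), let $t,u\in[0,T]$ and $v=u-t$. Then
\begin{align*}
\frac d{du}\big(e^{-\rho u}-A_t(w_u)\big)&=-\rho e^{-\rho u}+\ve{h_t}{h_u}+\tfrac\rho2r_u\min\{r_u,\rho r_t\}\\
&=e^{-\rho(t+u)/2}\Big(\tilde K(v)-\rho\big(e^{-\rho v/2}-\rho\big)_+\Big).
\end{align*}
For $v>0$, the last bracket is at least $\gamma v$ by \eqref{eq:kernel}. For $v<0$, it is at most $\rho(1-e^{-\rho v/2})\le-\rho^2|v|/2$, because $\tilde K\le\rho(1-\rho)$. Since $A_t(w_t)=e^{-\rho t}$, integration gives a constant $\gamma'>0$ with
\begin{equation}\label{eq:strict}
A_t(w_u)\le A_u(w_u)-\gamma'(t-u)^2 .
\end{equation}
Also $\frac\mu2\|w_u\|^2=\mu(1+\tilde{\mathcal{I}}/2)e^{-\rho u}<e^{-\rho u}$. Thus $\Phi(w_u)=e^{-\rho u}$, and for $w$ within a fixed distance $\eta$ of $w_u$ the maximum is attained by some $A_t$.

We have $\|\nabla A_t-\nabla A_u\|\le C'|t-u|$ everywhere, for a constant $C'$. For the maximizing $t$, \eqref{eq:strict} gives
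\[
0\le A_t(w)-A_u(w)\le-\gamma'(t-u)^2+C'|t-u|\,\|w-w_u\| .
\]
Hence $|t-u|\le(C'/\gamma')\|w-w_u\|$. As $\nabla A_u$ is $1$-Lipschitz and $\nabla A_u(w_u)=(h_u,\rho r_u)$, this proves (ii).
\end{proof}

Now fix a small $\epsilon>0$. Below, the constants $C_0,C_1,C_2,\eta_0$ depend on neither $\epsilon$ nor $n$. The constants $C$, and those in $\mathcal{O}(\cdot)$, may depend on $\epsilon$ but not on $n$.

\paragraph{Step 1: smoothing.}
Let $\chi$ be a smooth even probability density, supported in $[-\epsilon,\epsilon]$ and nonincreasing on $[0,\infty)$. Let $D$ be the convolution of $\Phi-\frac\mu2\|w\|^2$ with $\chi$ in every variable. Define $\Psi$ and $\Phi_\epsilon$ by
\[
\Psi(m,z)=(1-\epsilon)D(m,r)\ \text{ for }z=r^2/2,\qquad\Phi_\epsilon(w)=\tfrac\mu2\|w\|^2+\Psi(m,z).
\]
The operator $r^{-1}\partial_r$ maps smooth functions that are even in $r$ to functions of the same kind. So $\Psi$ is smooth on $\R^d\times[0,\infty)$. It is nonnegative, has compact support and vanishes at the origin. Put
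\[
\delta=\epsilon\mu(1-\mu)/4,\qquad h=\mu m+\nabla_m\Psi,\qquad a=\mu+\partial_z\Psi,\qquad b=1-2\delta-a .
\]
Then $h$, $a$ and $b$ are smooth functions of $(m,z)$, and $\nabla\Phi_\epsilon=(h,ar)$.

Up to a constant, $\Phi_\epsilon$ is $\frac{\epsilon\mu}2\|w\|^2$ plus $1-\epsilon$ times the convolution of $\Phi$. It is therefore $4\delta$-strongly convex, and $a\ge0$ because it is even in $r$. The function $r-\partial_r\Phi$ is odd in $r$ and nonnegative for $r>0$. Convolution preserves this, since $\chi(r-s)\ge\chi(r+s)$ for $r,s\ge0$. Hence $a\le\epsilon\mu+1-\epsilon\le1-4\delta$, and
\[
2\delta\le b\le1 .
\]

For $\zeta=(m,z)$, define
\[
\mathcal{F}(\zeta)=\Big(-h,\ -2az+\frac{\|h\|^2+2a^2z}{2-b}\Big),\qquad\zeta^*(t)=(m_t,e^{-\rho t}).
\]
If we substitute $h=-\dot m_t$, $a=\rho$, $b=1-\rho$ and $z=e^{-\rho t}$, the second component becomes
\[
\Big(-2\rho+\frac{\rho(1-\rho)+2\rho^2}{1+\rho}\Big)e^{-\rho t}=-\rho e^{-\rho t}.
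\]
Since $r_t$ is bounded away from zero, Lemma~\ref{lem:spiral}(ii) gives $C_0,\eta_0>0$ such that, for small $\epsilon$ and all $t\in[0,T]$,
\begin{equation}\label{eq:field}
\|\mathcal{F}(\zeta)-\dot\zeta^*(t)\|\le C_0\big(\|\zeta-\zeta^*(t)\|+\epsilon\big)\qquad\text{if }\|\zeta-\zeta^*(t)\|\le\eta_0 .
\end{equation}

\paragraph{Step 2: lifting to $\R^n$.}
Let $n>2d+2$ and $R=n^{1/5}$. The vectors $u_1,\dots,u_{d+1}$ with $\vc{u_j}{i}=\sqrt2\cos(2\pi ij/n)$ have squared norm $n$. They are orthogonal to each other and to $\one$. Let $U=[u_1,\dots,u_d]$ and $\Pi=I-UU^T/n$. For $x\in\R^n$, put
\[
m=U^Tx/n,\qquad y=\Pi x,\qquad r=\|y\|/\sqrt n,\qquad z=r^2/2,\qquad S=\ve{\one}{x}=\ve{\one}{y}.
\]
We now regard $w=(m,r)$, $\Psi$, $h$, $a$ and $b$ as functions of $x$. Note that $\|x\|^2=n\|w\|^2$.

Choose smooth, even, nonnegative functions $\psi_0,\phi_0$ and a number $s_0>1$ such that:
\begin{itemize}
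\item $\psi_0(s)=s^2/2$ on $[-1,1]$, $\psi_0$ is constant for $|s|\ge s_0$, and $-\delta/2\le\psi_0''\le1$;
\item $\phi_0(s)=s^2/2$ on $[-s_0,s_0]$, $\phi_0'$ is bounded, and $0\le\phi_0''\le1$.
\end{itemize}
Put $\psi(S)=R^2\psi_0(S/R)$ and $\phi(S)=R^2\phi_0(S/R)$, and define
\[
B=(b-\delta)\psi(S)+\delta\phi(S),\qquad E=n\Psi+B,\qquad F=\tfrac\mu2\|x\|^2+E=n\Phi_\epsilon(w)+B .
\]
Then $B\ge0$, and $B=bS^2/2$ for $|S|\le R$. This term raises the curvature along each coordinate from about $a$ to almost one.

We estimate the derivatives of $F$. On the support of $\Psi$ we have $\|m\|\le C$, $\|y\|\le C\sqrt n$ and $|\vc{y}{i}|\le|\vc{x}{i}|+C$. The chain rule gives
\[
\nabla_x(n\Psi)=U\nabla_m\Psi+(\partial_z\Psi)y,\qquad
\nabla_x^2(n\Psi)=(\partial_z\Psi)\Pi+\tfrac1n[U,y]\,\nabla^2_{(m,z)}\Psi\,[U,y]^T .
\]
The same formulas hold for $nb$. They show that
\[
\|\nabla b\|=\mathcal{O}(n^{-1/2}),\qquad|\nabla_ib|\le C(1+|\vc{x}{i}|)/n,\qquad\|\nabla^2b\|=\mathcal{O}(1/n).
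\]
Furthermore,
\[
\nabla^2B=\big((b-\delta)\psi''+\delta\phi''\big)\one\one^T+\psi'\,(\one\nabla b^T+\nabla b\,\one^T)+\psi\nabla^2b .
\]
The coefficient of $\one\one^T$ lies in $[0,b]$, and it is at least $\delta/2$ wherever $\psi'\ne0$. Since $\psi'=\mathcal{O}(R)$ and $\psi=\mathcal{O}(R^2)$, completing the square gives $\nabla^2B\succeq-\mathcal{O}(R^2/n)I$.

The function $\Phi_\epsilon-2\delta\|w\|^2$ is convex and even in $r$, hence nondecreasing in $r\ge0$. So it is also convex as a function of $x$. Using $\Pi_{ii}=1-\mathcal{O}(1/n)$ and $a+b=1-2\delta$, we conclude that, for all $x\in\R^n$,
\begin{align}
\nabla^2F(x)&\succeq\big(4\delta-\mathcal{O}(R^2/n)\big)I,\label{eq:F1}\\
\nabla^2_{ii}F(x)&\le1-2\delta+\mathcal{O}\big(R/\sqrt n+(\vc{x}{i})^2/n\big),\label{eq:F2}\\
|\nabla_iE(x)|&\le C_E\,(R+|\vc{x}{i}|),\label{eq:F3}
\end{align}
where $C_E$ does not depend on $n$.

\paragraph{Step 3: large coordinates.}
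The bound \eqref{eq:F2} does not give Assumption~\ref{asm:lc} when one coordinate is large, so we saturate the coordinates. Choose a smooth, odd, bounded function $\tau_0$ with
\[
\tau_0(s)=s\ \text{ on }[-1,1],\qquad0\le\tau_0'\le1,\qquad(1+|s|)\,|\tau_0''(s)|\le\delta/C_E .
\]
Such a function exists because $\int_1^\infty ds/(1+s)$ diverges, so $\tau_0'$ can decrease slowly from $1$ to $0$. Let $\tau(s)=R\tau_0(s/R)$ act on each coordinate, and define
\[
f(x)=\tfrac\mu2\|x\|^2+E(\tau(x)).
\]
Then $f$ is smooth, $f(0)=0$ and $f(x)\ge\frac\mu2\|x\|^2$. So Assumption~\ref{asm:wsc} holds with $X^*=\{0\}$. With $\Delta=\diag(\tau'(\vc{x}{i}))$, we have
\[
\nabla^2f(x)=\Delta\,\nabla^2F(\tau(x))\,\Delta+\mu(I-\Delta^2)+\diag\big(\nabla_iE(\tau(x))\,\tau''(\vc{x}{i})\big).
\]
By \eqref{eq:F3}, the last matrix has norm at most $\delta$. Also $\|\tau(x)\|_\infty=\mathcal{O}(R)$ and $4\delta\le\mu\le1-2\delta$. Hence \eqref{eq:F1} and \eqref{eq:F2} give, uniformly in $x$,
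\[
\nabla^2f(x)\succeq(3\delta-o(1))I,\qquad\nabla_{ii}^2f(x)\le1-\delta+o(1).
\]
For large $n$, the function $f$ is therefore convex and satisfies Assumption~\ref{asm:lc} on all of $\R^n$.

\paragraph{Step 4: the iterates follow the curve.}
Start at $x_0=Um_0+r_0u_{d+1}$, where $(m_0,r_0)$ is the initial point of the curve in Lemma~\ref{lem:spiral}. Write $\zeta_k=(m(x_k),z(x_k))$ and $S_k=S(x_k)$. Then $\zeta_0=\zeta^*(0)$, $S_0=0$ and $\|x_0\|_\infty=\mathcal{O}(1)$. Let $k^*$ be the minimum of $\lfloor nT\rfloor$ and the first $k$ at which one of the conditions
\begin{equation}\label{eq:good}
\|\zeta_k-\zeta^*(k/n)\|\le\eta_0,\qquad\|x_k\|_\infty\le R,\qquad|S_k|\le R
\end{equation}
fails. For $k<k^*$, the gradient at $x_k$ is
\begin{equation}\label{eq:grad}
g=Uh+ay+bS\one+\tfrac12S^2\nabla b .
\end{equation}
Here $\|g\|_\infty=\mathcal{O}(R)$, and the last term is $\mathcal{O}(R^3/n)$ in each coordinate. A step in coordinate $i$ changes $nm$, $nz$ and $S^2/2$ by
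\[
-\vc{g}{i}U^Te_i,\qquad-\vc{g}{i}\vc{y}{i}+\tfrac12\Pi_{ii}(\vc{g}{i})^2,\qquad-\vc{g}{i}S+\tfrac12(\vc{g}{i})^2,
\]
respectively. In particular, $\|\zeta_{k+1}-\zeta_k\|=\mathcal{O}(R^2/n)$ and $S_{k+1}=\mathcal{O}(R)$.

Put $Q=\|h\|^2+2a^2z$. By \eqref{eq:grad} and orthogonality, the following hold up to errors $\mathcal{O}(R^4/n)$:
\[
\tfrac1nU^Tg=h,\qquad\tfrac1n\ve{g}{y}=2az,\qquad\tfrac1n\ve{g}{\one}=bS,\qquad\tfrac1n\|g\|^2=Q+b^2S^2 .
\]
Up to errors of the same order, the conditional mean changes of $nm$, $nz$ and $S^2/2$ are therefore
\begin{equation}\label{eq:drifts}
-h,\qquad-2az+\tfrac12Q+\tfrac12b^2S^2,\qquad\tfrac12Q-\tfrac12b(2-b)S^2 .
\end{equation}
The terms in $S^2$ cancel if we add $b/(2-b)$ times the third expression to the second. So we define
\[
\hat\zeta_k=\zeta_k+\Big(0,\ \frac{b(\zeta_k)}{2-b(\zeta_k)}\cdot\frac{S_k^2}{2n}\Big).
\]
The coefficient $b/(2-b)$ changes by $\mathcal{O}(R^2/n)$ in one step. Hence \eqref{eq:drifts} gives, for $k<k^*$,
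\[
\Exp[\hat\zeta_{k+1}-\hat\zeta_k\mid x_0,\dots,x_k]=\tfrac1n\big(\mathcal{F}(\zeta_k)+\mathcal{O}(R^4/n)\big).
\]
The increments of $\hat\zeta_k$ are $\mathcal{O}(R^2/n)$. Its martingale part, stopped at $k^*$, thus has variance $\mathcal{O}(R^4/n)=o(1)$. Also $\hat\zeta_k-\zeta_k=\mathcal{O}(R^2/n)$ for $k\le k^*$. Doob's inequality now gives
\[
\zeta_k=\zeta_0+\frac1n\sum_{j<k}\mathcal{F}(\zeta_j)+o_P(1)\qquad\text{for }k\le k^* .
\]
By \eqref{eq:field} and the discrete Gronwall inequality,
\begin{equation}\label{eq:track}
\max_{k\le k^*}\|\zeta_k-\zeta^*(k/n)\|\le C_1\epsilon+o_P(1),\qquad C_1=C_0Te^{C_0T}.
\end{equation}
We take $\epsilon$ so small that $C_1\epsilon<\eta_0$. Then the first condition in \eqref{eq:good} holds at $k^*$ with probability tending to one.

\paragraph{Step 5: the coordinates stay small.}
For $k<k^*$, \eqref{eq:grad} gives $|\vc{g}{i}-bS_k|\le C(1+|\vc{x_k}{i}|)$. Recall that $2\delta\le b\le1$. By convexity of the sixth power, a step in coordinate $i$ satisfies
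\[
S_{k+1}^6\le(1-2\delta)S_k^6+C\big(1+(\vc{x_k}{i})^6\big),\qquad
(\vc{x_{k+1}}{i})^6\le C\big(1+(\vc{x_k}{i})^6+S_k^6\big).
\]
With this constant $C$, choose $\Lambda\ge\max\{1,C/(2\delta)\}$ and put
\[
Y_k=n+\sum_i(\vc{x_k}{i})^6+\Lambda S_k^6 .
\]
Averaging over $i$ gives $\Exp[Y_{k+1}\mid x_0,\dots,x_k]\le(1+C'/n)Y_k$ for $k<k^*$, with $C'$ independent of $n$. So $(1+C'/n)^{-k}Y_{\min\{k,k^*\}}$ is a supermartingale, and $\Exp[Y_{k^*}]\le e^{C'T}Y_0=\mathcal{O}(n)$.

If one of the last two conditions in \eqref{eq:good} fails at $k^*$, then $Y_{k^*}\ge R^6=n^{6/5}$. By Markov's inequality, this has probability $\mathcal{O}(n^{-1/5})$.

\paragraph{Conclusion.}
With probability tending to one, $k^*=\lfloor nT\rfloor$ and \eqref{eq:good} holds at $k^*$. On this event, $f(x_{k^*})\ge n\Phi_\epsilon(w(x_{k^*}))$. For large $n$ we also have $f(x_0)=n\Phi_\epsilon(w_0)$. The function $\Phi$ is locally Lipschitz, and $|\Phi_\epsilon-\Phi|$ is at most a fixed multiple of $\epsilon$. Since $f\ge0$, Lemma~\ref{lem:spiral}(ii) and \eqref{eq:track} give
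\[
\liminf_{n\to\infty}\Gamma_n(\lfloor nT\rfloor)\ge\frac{e^{-\rho T}-C_2\epsilon}{1+C_2\epsilon}.
\]
Let $\epsilon\downarrow0$, and then $\rho\downarrow\rf$. \qed

\subsection{Proof of Theorem \ref{thm:svm}}

Put $\kappa=\lambda n$ and $u=\one-x$, and let $I^\pm$ be the two classes. Let $S=S(u)$ and $N=N(u)$ be as in Section~\ref{app:int}. Then $w(x)=-S/\kappa$, $L_i=1/(\kappa n)$ and
\[
\kappa n\,(f(x)+1)=\tfrac12S^2+\kappa N=:F(u).
\]
This is \eqref{eq:intf} with $\mu=2\kappa$, and SDCA from $x_0=0$ is SCDM for $F$ from $u_0=\one$. We have $F(u)\ge\kappa\|u\|^2$, with equality at $u=\one$. Hence $\kappa_f=\kappa$.

By Section~\ref{app:int}, the iterates satisfy $|S|\le\kappa$, so $|w(x)|\le1$. The classes are balanced, so $\mathcal{P}(w(x))=1+S^2/(2\kappa n)$. Let $\rho=2\kappa/(2\kappa+1)$ and $V=F+\frac12\|u\|^2$. On the iterates, $\|u\|^2=N$, and therefore
\[
\kappa n\,G(x)=S^2+\kappa N=\ve{\nabla F(u)}{u}=\rho V(u)+\big(1-\tfrac\rho2\big)S^2 .
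\]
Put $c=\rho/n$ and $\sigma_k=(1-\rho/2)\Exp[S(u_k)^2]\in[0,\kappa^2]$. By \eqref{eq:identity},
\[
\rho\,\Exp[V(u_{k+1})]=(1-c)\rho\,\Exp[V(u_k)]-c\,\sigma_k,\qquad\rho V(u_0)=\kappa n .
\]
It follows that
\[
\kappa n\big(\Exp[G(x_k)]-(1-c)^k\big)=\sigma_k-c\sum_{j<k}(1-c)^{k-1-j}\sigma_j .
\]
The right side is the difference of two numbers in $[0,\kappa^2]$. Dividing by $\kappa n$ gives the bound $\kappa/n=\lambda$. \qed

\end{document}
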